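# A SHORT PROOF OF UNIVERSAL CONSISTENCY FOR QUANTIZED NEAREST-NEIGHBOR LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion center estimates a regression function on $\mathbb R^d$ by averaging randomly quantized labels from the $k_n$ nearest of $n$ i.i.d. examples. Marano, Matta and Willett showed that this rule is consistent in mean square for every distribution with $\mathbb E\{Y^2\}<\infty$, even with one bit per label, provided that $k_n/n\to0$ and the quantizer range $V_n$ satisfies $V_n\to\infty$ and $V_n^2/k_n\to0$. Their argument rests on Stone's consistency theorem for unquantized labels. We give a short, self-contained proof that does not use that theorem. One counting bound, a form of Stone's cone argument proved here in a few lines, shows both that no part of the observation space is selected too often and that the selected observations approach the query. One variance bound then covers label noise and quantization noise together. The proof allows any norm and any tie-breaking rule that ignores the labels and the quantizers' coins.

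***Index Terms***— Nearest-neighbor regression, Universal consistency, Probabilistic quantization, Distributed learning.

## 1. QUANTIZED LEARNING MODEL

Let $(X_0,Y_0),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ whose distribution is unknown, and let $\mu$ be the law of $X$. The task is to predict $Y_0$ from the query $X_0$ and the training set $T_n=\{(X_i,Y_i)\}_{i=1}^n$. The Minimum Mean Square Error (MMSE) is attained by the regression function $r^*(x)=\mathbb E\{Y\mid X=x\}$, and an estimate $r_n$ built from $T_n$ satisfies

$$\mathbb E\{[r_n(X_0)-Y_0]^2\}=\mathrm{MMSE}+\mathbb E\{[r_n(X_0)-r^*(X_0)]^2\}.$$

DEFINITION 1 [1]. *The estimates $r_n$ are weakly universally consistent if, whenever $\mathbb E\{Y^2\}<\infty$,*

$$\mathbb E\{[r_n(X_0)-r^*(X_0)]^2\}\longrightarrow0 .$$

In the network of Marano, Matta and Willett [2], each of $n$ sensors holds one example. A Fusion Center (FC) announces $X_0$, and sensor $i$ replies with a quantized label after a delay that increases with $\|X_i-X_0\|$. The FC averages the first $k_n$ replies, so it implements a Nearest-Neighbor (NN) rule. The main theorem of [2], stated in Sect. 5, gives conditions under which this rule is weakly universally consistent.

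## 2. RELATED WORK AND MAIN CONTRIBUTIONS

The quantizers go back to Luo [3]. Predd, Kulkarni and Poor [4] used randomized messages with a growing range for distributed kernel regression, adapting the method of Stone [5].

For the NN rule, the proof in [2] splits the error into three terms: the error of the unquantized rule, an overload error, and a quantization variance. The first two are settled by citing Stone's results. Written out in full, that route comprises (see [1, Chs. 4 and 6]):

- Stone's general theorem on local averages, whose proof approximates both the regression function and the conditional variance;
- a cone-covering lemma, from which a domination inequality for the weights is derived;
- the Cover–Hart lemma [6] that neighbors approach the query, proved from the support of $\mu$ and the law of large numbers.

The recent treatments of unquantized rules by Collins, Kumari and Pestov [7] and by Györfi, Pestov, Walk and Weiss [8] likewise obtain domination and locality from separate arguments. Another route, due to Devroye [9], relies on the Lebesgue–Besicovitch differentiation theorem.

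The present proof makes two simplifications.

i) *One bound replaces the two separate arguments.* A fixed point other than the query lies in the query's $k$-NN ball with probability at most $ck/n$. Applied to a training point, this gives domination. Applied to finitely many deterministic points, it gives locality. The support of $\mu$ and the law of large numbers are not needed.

ii) *The unquantized rule never appears.* We condition on the observations alone, rather than on the whole training set as in [2]. The messages are bounded, so label noise and quantization noise together contribute at most $V_n^2/k_n$. There is no conditional variance to approximate and no separate overload term.

Several ideas are borrowed. The cone count and the approximation by a continuous function are Stone's [5]. The count is also known as the bounded overlap of NN balls [10], and it is known to hold for every norm [11]. That strict inequalities make it insensitive to ties is noted in [7, Lemma 3.3 and Remark 3.4]. A uniformly chosen neighbor is studied in [8], where the Euclidean, tie-free case of the Lemma below is obtained from a covering bound for measures and a beta mixture. Some geometric input is unavoidable, since NN rules fail to be universally consistent in general metric spaces [12].

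Beyond elementary probability, we use one standard fact [1, Theorem A.1]: *for any Borel probability measure $\mu$ on $\mathbb R^d$, continuous functions with compact support are dense in $L_2(\mu)$.*

## 3. NEAREST-NEIGHBOR SELECTION

Fix any norm $\|\cdot\|$ on $\mathbb R^d$. Write $[n]=\{1,\dots,n\}$ and $k=k_n\in[n]$. The selected sensors form a set $N\subseteq[n]$ of size $k$ such that

$$\|X_i-X_0\|\le\|X_l-X_0\|\qquad\text{for all } i\in N,\ l\in[n]\setminus N .$$

Ties may be broken in any way, as long as $N$ is a measurable function of $X_0,\dots,X_n$ and of an auxiliary variable $U$ independent of the data. The device mentioned in [2], appending an independent continuous coordinate to each observation, is this same setting in $\mathbb R^{d+1}$.

For $z\in\mathbb R^d$ and $S\subseteq[n]$, define the event

$$A(z,S)=\big\{X_0\ne z,\ \text{and fewer than $k$ indices $l\in S$ have } \|X_l-X_0\|<\|z-X_0\|\big\}.$$

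If $i\in N$, every training point strictly closer to $X_0$ than $X_i$ has its index in $N\setminus\{i\}$. Hence, for every $S$,

$$i\in N\ \text{ and }\ 0<\|z-X_0\|\le\|X_i-X_0\|\quad\Longrightarrow\quad A(z,S)\text{ occurs}. \tag{1}$$

By compactness, the unit sphere can be covered by finitely many open balls of radius $1/2$. Fix such a cover and let $c$ be its size.

LEMMA *(Counting bound). For every $z\in\mathbb R^d$ and $S\subseteq[n]$,*

$$\mathbb P\{A(z,S)\}\le\frac{ck}{|S|+1}. \qquad\square$$

*Proof.* Translate so that $z=0$. Call $j\in S\cup\{0\}$ *marked* if $X_j\neq0$ and fewer than $k$ other indices $l\in S\cup\{0\}$ have $\|X_l-X_j\|<\|X_j\|$. Then $A(0,S)$ is the event that index $0$ is marked. The points are i.i.d., so all $|S|+1$ indices are equally likely to be marked. It therefore suffices to show that at most $ck$ indices are ever marked.

Otherwise, some $k+1$ marked indices have their directions $X_j/\|X_j\|$ in the same ball of the cover. Among these, choose $j$ with $\|X_j\|$ largest, and let $l$ be any of the other $k$. Write $X_j=su$ and $X_l=tv$, with unit vectors $u,v$ and $0<t\le s$. Since $\|u-v\|<1$,

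$$\|X_j-X_l\|\le(s-t)+t\|u-v\|<s=\|X_j\| .$$

This holds for $k$ indices $l$, so $j$ is not marked, a contradiction. •

## 4. SINGLE-NEIGHBOR APPROXIMATION

Let $X'=X_J$, where $J$ is drawn uniformly from $N$, given the data and $U$. The dependence of $X'$ on $n$ is left implicit. For a real random variable $\xi$, write $\|\xi\|_{L_2}=(\mathbb E\{\xi^2\})^{1/2}$.

PROPOSITION *(Random neighbor). If $k_n/n\to0$ and $f_n\to f$ in $L_2(\mu)$, then*

$$\|f_n(X')-f(X_0)\|_{L_2}\longrightarrow0 . \qquad\square$$

*Proof.* We first apply the Lemma at a training point. By (1), if $i\in N$ and $X_i\ne X_0$, then $A(X_i,[n]\setminus\{i\})$ occurs. Since $X_i$ is independent of the other observations, this event has conditional probability at most $ck/n$ given $X_i$. So, for every Borel function $h\ge0$,

$$\mathbb E\{h(X')\}\le\mathbb E\{h(X_0)\}+\frac1k\sum_{i=1}^n\mathbb E\big\{h(X_i)\,I_{\{i\in N,\,X_i\ne X_0\}}\big\}\le(1+c)\,\mathbb E\{h(X)\}, \tag{2}$$

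where $I$ denotes an indicator and the first term accounts for the case $X'=X_0$.

We next apply the Lemma at deterministic points. Fix $\delta>0$ and a dense sequence $z_1,z_2,\dots$ in $\mathbb R^d$. Let $D_M$ be the event that $0<\|z_j-X_0\|\le\delta$ for some $j\le M$. By density, $\mathbb P\{D_M\}\to1$ as $M\to\infty$. If $D_M$ occurs and $\|X'-X_0\|>\delta$, then by (1) some $A(z_j,[n])$ with $j\le M$ occurs. Thus

$$\mathbb P\{\|X'-X_0\|>\delta\}\le1-\mathbb P\{D_M\}+\frac{Mck_n}{n}.$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $X'-X_0\to0$ in probability.

Finally, let $g$ be continuous with compact support. The triangle inequality and (2), with $h=(f_n-g)^2$, give

$$\|f_n(X')-f(X_0)\|_{L_2}\le\sqrt{1+c}\,\|f_n-g\|_{L_2(\mu)}+\|g(X')-g(X_0)\|_{L_2}+\|g-f\|_{L_2(\mu)} .$$

The middle term tends to zero, because $g$ is bounded and uniformly continuous and $X'-X_0\to0$ in probability. The upper limit of the left side is therefore at most $(1+\sqrt{1+c})\,\|f-g\|_{L_2(\mu)}$, which the choice of $g$ makes arbitrarily small. •

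## 5. UNIVERSAL CONSISTENCY WITH QUANTIZED LABELS

The $b$-bit quantizer $\mathcal Q_n$ of [2] has $2^b$ equally spaced levels running from $-V_n$ to $V_n$. An input $y\in[-V_n,V_n]$ is rounded at random to one of the two levels enclosing it, with probabilities that make the mean equal to $y$. Any other input is replaced by $\pm V_n$ according to a fair coin. The coins are independent across sensors, and independent of the data and of $U$. For every $b\ge1$ and every fixed $y$,

$$|\mathcal Q_n(y)|\le V_n,\qquad \mathbb E\{\mathcal Q_n(y)\}=y\,I_{\{|y|\le V_n\}} . \tag{3}$$

The FC computes

$$r_n(X_0)=\frac1{k_n}\sum_{i\in N}\mathcal Q_n(Y_i). \tag{4}$$

THEOREM *(Quantized $k_n$-NN [2]). Suppose that $k_n\to\infty$, $k_n/n\to0$, $V_n\to\infty$ and $V_n^2/k_n\to0$, and that neighbors are selected as in Sect. 3. Then, for any number of bits $b\ge1$ and every distribution of $(X,Y)$ with $\mathbb E\{Y^2\}<\infty$, the estimate (4) satisfies*

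$$\mathbb E\{[r_n(X_0)-r^*(X_0)]^2\}\longrightarrow0 . \qquad\square$$

*Proof.* Put $f_n(x)=\mathbb E\{Y I_{\{|Y|\le V_n\}}\mid X=x\}$. By Jensen's inequality and dominated convergence,

$$\|f_n-r^*\|_{L_2(\mu)}^2\le\mathbb E\{Y^2I_{\{|Y|>V_n\}}\}\longrightarrow0 .$$

Condition on $X_0,\dots,X_n$ and $U$. The set $N$ is then fixed, and the messages $\mathcal Q_n(Y_i)$ are independent. By (3), they have means $f_n(X_i)$ and variances at most $V_n^2$. Splitting the error into variance and squared bias, and then using convexity of the square, we get

$$
\begin{aligned}
\mathbb E\{[r_n(X_0)-r^*(X_0)]^2\}
&\le\frac{V_n^2}{k_n}+\mathbb E\Big\{\Big[\frac1{k_n}\sum_{i\in N}f_n(X_i)-r^*(X_0)\Big]^2\Big\}\\
&\le\frac{V_n^2}{k_n}+\mathbb E\{[f_n(X')-r^*(X_0)]^2\}.
\end{aligned}
\tag{5}
$$

The first term tends to zero by hypothesis, and the second by the Proposition. •

The unquantized theorem cited in [2] is a by-product of the same argument. Replace $\mathcal Q_n(Y_i)$ by $Y_i$ and $f_n$ by $r^*$, and let $\sigma^2(x)=\mathrm{VAR}\{Y\mid X=x\}$. The variance term in (5) becomes $\mathbb E\{\sigma^2(X')\}/k_n$, which is at most $(1+c)\,\mathbb E\{Y^2\}/k_n$ by (2). This recovers Stone's result [5] that the ordinary $k_n$-NN estimate is weakly universally consistent when $k_n\to\infty$ and $k_n/n\to0$.

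## 6. CONCLUSIONS

Under its original hypotheses, the consistency theorem of [2] follows from one counting bound, one approximation by a continuous function, and one bias–variance split. No earlier result on nearest neighbors is assumed, and $X$ may have atoms or distance ties. The quantizer enters only through (3), so the proof applies unchanged to any independently randomized encoder with those two properties.
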